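# An $n^{2/5-o(1)}$ Lower Bound on the Randomized Evaluation Complexity of Nonlinear Input-Output Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of the production cost operator are needed to find Nonlinear Input-Output Equilibrium (NIOE) in an economy with $n$ products. Following R. Polyak, we assume that the cost and the consumption operators are strongly monotone and have Lipschitz components, with constants independent of $n$. The consumption matrix is productive, with column sums at most one. The Extra Pseudo-Gradient (EPG) method then needs $O(n^{1/2}\ln\varepsilon^{-1})$ evaluations.

We prove that in the worst case $n^{2/5}\ln^{-6}n$ evaluations do not suffice to remove any fixed fraction of the initial error. The bound holds for all randomized methods, even if each evaluation returns the cost operator on an infinitesimal neighborhood of the chosen point.

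For affine operators with a positive equilibrium, $O(n^{1/3}\ln^{2/3}(n/\varepsilon))$ evaluations suffice. Thus nonlinearity costs a power of $n$, and randomization does not remove this cost. The exact exponent for randomized methods, which lies between $2/5$ and $1/2$, is not determined here.

## 1. Introduction

In Leontief's input-output (IO) model [8] an economy with $n$ products is described by a consumption matrix $A$, a consumption vector and a cost vector. Output and prices are obtained from two linear systems with the matrices $I-A$ and $(I-A)^T$.

R. Polyak [15] replaced the two vectors by a cost operator $p(x)$ and a consumption operator $c(\lambda)$. A pair $y^*=(x^*;\lambda^*)\in\Omega=\mathbb R^n_+\times\mathbb R^n_+$ is called NIOE if

$$x^*\in\operatorname{Argmin}\{(p(x^*),x)\mid (I-A)x\ge c(\lambda^*),\ x\ge0\},\tag{1.1}$$

$$\lambda^*\in\operatorname{Argmax}\{(c(\lambda^*),\lambda)\mid (I-A)^T\lambda\le p(x^*),\ \lambda\ge0\}.\tag{1.2}$$

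The final complexity estimate in [15] assumes that each *component* of $p$ and $c$ has a Lipschitz constant independent of $n$. Each operator as a whole then has Lipschitz constant $O(\sqrt n)$. Under strong monotonicity the EPG method, which is Korpelevich's method [6] applied to (1.1)-(1.2), takes $O(\sqrt n\ln\varepsilon^{-1})$ steps. This estimate led to the suggestion in [15] that the nonlinear model need not be more expensive than a linear one.

The purpose of this paper is to show that, in terms of operator evaluations, the nonlinear problem is harder by a power of $n$.

Our main result is Theorem 2. Fix a modulus of strong monotonicity $\gamma>0$ and a componentwise Lipschitz constant $\ell>\gamma$. Let $A$ be any productive matrix with column sums at most one. Then for every randomized method with at most $n^{2/5}\ln^{-6}n$ evaluations there is an economy on which, with probability $1-o(1)$, the final error is at least $1-o(1)$ times the initial error. The method may use Jacobians and unlimited computation.

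We know of no earlier lower bound for randomized methods on this class with an exponent above $1/3$. The standard techniques stop at $1/3$ for two separate reasons.

First, the classical lower bounds for monotone equations and saddle point problems use affine operators [10], [14]. An affine operator with Lipschitz components has Frobenius norm $O(\sqrt n)$, and Krylov methods can exploit this [9]. A Frobenius norm bound also underlies the recent $\varepsilon^{-2/3}$ algorithm for matrix games [5], which is nearly optimal by [7]. In our setting it gives about $n^{1/3}$ evaluations (Theorem 3). Gradient operators are easier still, because Nesterov's method [13] needs about $n^{1/4}$ evaluations.

Second, nonlinear examples usually resist randomized methods by hiding a chain of $k$ random directions behind offsets of size $1/k$ (see [11], [18]). On the scale of these offsets a random probe has components of size $\sqrt{k/n}$. So the offsets protect the chain only when $k\lesssim n^{1/3}$. The wall function of [1] passes this threshold, but for nonsmooth problems.

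Our example has $k=BW$ hidden directions, divided into $B$ blocks of size $W$. A scalar level passes through the blocks. Each block takes a fixed fraction of it unless all its directions have been found. Offsets are used only between blocks, which requires $B\sqrt{k/n}\lesssim1$.

Inside a block a random probe can change the order in which the directions appear, but it cannot make many of them appear at once. This protection costs a factor $W$ in the Lipschitz constant, which requires $kW\lesssim\sqrt n$. The two requirements give $k\approx n^{2/5}$.

A single block is a homogeneous version of the maximum function of Nemirovsky and Yudin [12], smoothed locally in the spirit of [3]. Monotonicity of the chain follows from the telescoping argument for passive systems [2]. Nonlinear monotone examples also appear in the higher-order lower bounds of [19], for a different class of operators. Quasi-Newton methods improve on the extragradient method under an additional assumption of Lipschitz continuity of the Jacobian [4].

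The plan of the paper is the following. Section 2 defines the class of problems and the class of methods. In Section 3 we construct the chain of blocks, and in Section 4 we build an economy from it. Section 5 estimates the information gained from one evaluation. Section 6 contains the lower bound and the upper bound for affine data. In Section 7 we establish the properties of a single block. Section 8 discusses the scope of the results.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_F$ for the Frobenius norm, and $e$ for a vector of ones.

Throughout, $A$ is a non-negative $n\times n$ matrix with spectral radius less than one and column sums at most one. Put $D=I-A$. Then

$$D^{-1}\ge I\ \text{ entrywise},\qquad \|D\|_F^2\le2n.\tag{2.1}$$

Fix $0<\gamma<\ell$. The class $\mathcal E(\gamma,\ell)$ consists of all pairs $p:\mathbb R^n_+\to\mathbb R^n_+$, $c:\mathbb R^n_+\to\mathbb R^n$ such that, for all arguments and all $j$,

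$$(p(x)-p(x'),x-x')\ge\gamma\|x-x'\|^2,\qquad (c(\lambda)-c(\lambda'),\lambda-\lambda')\le-\gamma\|\lambda-\lambda'\|^2,\tag{2.2}$$

$$|p_j(x)-p_j(x')|\le\ell\|x-x'\|,\qquad |c_j(\lambda)-c_j(\lambda')|\le\ell\|\lambda-\lambda'\|.\tag{2.3}$$

**Remark 1.** One cannot also require $c\ge0$ on the whole orthant, because (2.2) gives $(c(te)-c(0),e)\le-\gamma tn$ for all $t>0$. In our examples the consumption is positive at the equilibrium.

The pseudo-gradient of the problem is

$$g(y)=(D^T\lambda-p(x);\ c(\lambda)-Dx).$$

The following theorem collects the results of [15] that we need. Their proofs do not use the sign of $c$.

**Theorem 1 (Polyak).** *Let $(p,c)\in\mathcal E(\gamma,\ell)$. The NIOE exists and is the unique $y^*\in\Omega$ such that $(g(y^*),y-y^*)\le0$ for all $y\in\Omega$. For fixed $\gamma$ and $\ell$, the EPG method finds $y$ with $\|y-y^*\|\le\varepsilon\|y_0-y^*\|$ from a starting point $y_0$ in $O(\sqrt n\ln\varepsilon^{-1})$ evaluations of $p$ and $c$.*

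For the lower bound we allow a broad class of methods. A *method with $T$ evaluations* knows $A$, $y_0$ and the whole operator $c$. At step $t=1,\dots,T$ it chooses $x_t\in\mathbb R^n_+$ and receives an answer about $p$. After step $T$ it returns a vector $y\in\mathbb R^{2n}$.

We require only that the answers be *local*: two operators that coincide near $x_t$ give the same answer. So an answer may contain $p(x_t)$ and all derivatives of $p$ that exist at $x_t$.

The points $x_t$ and $y$ are arbitrary functions of the earlier answers and of a random seed. As usual, these functions are assumed to be measurable and defined for all sequences of answers.

Below, $C$ denotes positive constants that depend only on $\gamma$ and $\ell$, and $n$ is assumed to exceed such a constant.

## 3. A Monotone Chain of Blocks

Let

$$W=\Big\lfloor\frac{n^{1/10}}{\ln^2n}\Big\rfloor,\quad B=\lfloor n^{3/10}\rfloor,\quad k=BW,\quad q=\lceil\log_2n\rceil,\quad\delta=\frac1{4B},\quad\rho=4\sqrt{\frac{k\ln n}{n}}.$$

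Then $W\ge2$, $q\ge3$, and

$$\frac{n^{2/5}}{2\ln^2n}\le k\le\frac{n^{2/5}}{\ln^2n},\qquad\frac\rho\delta\le\frac{16}{\sqrt{\ln n}},\qquad\rho\sqrt k\,W\le\frac4{\ln^{7/2}n}.\tag{3.1}$$

We begin with one block. Put $a_j=1+j/W$ for $1\le j\le W$, and $\psi(\xi)=[1+W(\xi-1)]_+^q$. For $r\in\mathbb R^W$ define

$$N(r)=\inf\Big\{t>0\ \Big|\ \sum_{j=1}^W\psi\Big(\frac{r_j}{a_jt}\Big)\le1\Big\},\qquad\Phi(r)=\tfrac12N(r)^2.\tag{3.2}$$

The function $N$ is a smoothed version of $\max_j[r_j/a_j]_+$.

**Lemma 1.** *The function $\Phi$ is convex and continuously differentiable, and has the following properties.*

*(a) $N(r)=0$ if and only if $r\le0$. For all $j$ we have $r_j\le a_jN(r)$ and $\partial_j\Phi(r)\ge0$. Moreover, $\partial_j\Phi(r)=0$ if*

$$r_j\le(1-W^{-1})a_jN(r).\tag{3.3}$$

*(b) $\|\nabla\Phi(r)\|_1\ge\frac14\max_j[r_j]_+$.*

*(c) Suppose that some coordinates satisfying (3.3) are replaced by other values not exceeding the same bounds. Then $N$ and $\nabla\Phi$ do not change.*

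*(d) With $K=76qW$, for all $r$ and $r'$,*

$$(\nabla\Phi(r)-\nabla\Phi(r'),r-r')\ge K^{-1}\|\nabla\Phi(r)-\nabla\Phi(r')\|_1^2.$$

The proof is given in the Appendix.

For $s=0,\dots,2q$ let $\theta_s=1+s/(2q)$. Let the weights $w_s$ be proportional to $2^{-|s-q|}$ and sum to one. Thus $1\le\theta_s\le2$, neighboring weights differ by a factor of two, and $w_0=w_{2q}\le1/n$.

A *cell* is a pair $i=(b,j)$ with $1\le b\le B$ and $1\le j\le W$. The input of the chain is a number $m_0\le1$ and a vector $v\in\mathbb R^k$ indexed by cells. Let $v^b\in\mathbb R^W$ be the part of $v$ in block $b$, and let $\nu_b$ be its smallest coordinate.

The *levels* $m_1,\dots,m_B$ are defined one after another by

$$m_b+d_b=m_{b-1}-\delta,\qquad d_b=\sum_sw_s(\nabla\Phi(r^{bs}),e),\qquad r^{bs}=m_be-\theta_sv^b.\tag{3.4}$$

By convexity, $d_b$ is a continuous nondecreasing function of $m_b$. Hence (3.4) has exactly one solution $m_b$, and it depends continuously on the input.

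The output $G=G(m_0,v)\in\mathbb R^k$ has the blocks

$$G^b=-\sum_sw_s\theta_s\nabla\Phi(r^{bs}).\tag{3.5}$$

The levels decrease by at least $\delta$ from each block to the next. Lemma 1 gives

$$G\le0,\qquad d_b\le\|G^b\|_1\le2d_b,\qquad d_b\ge\frac14\sum_sw_s[m_b-\theta_s\nu_b]_+.\tag{3.6}$$

We shall also use that

$$G_i\ne0\ \text{ implies }\ v_i<1,\qquad\|G\|_1\le2+4\|v\|_\infty.\tag{3.7}$$

Indeed, if $G_i\ne0$ for a cell $i$ of block $b$, then $\theta_sv_i<m_b\le1$ for some $s$. This gives the first claim. For the last block $b$ with $G^b\neq0$ it also gives $\sum_{b'}d_{b'}\le m_0-m_b\le1+2\|v\|_\infty$, and the second claim follows from (3.6).

The next lemma shows that $G$ is monotone in $v$. The symbol $\Delta$ denotes the difference between the values of a quantity at two inputs.

**Lemma 2.** *For any two inputs,*

$$(\Delta G,\Delta v)+\tfrac12(\Delta m_0)^2\ge K^{-1}\sum_{b,s}w_s\|\Delta\nabla\Phi(r^{bs})\|_1^2.\tag{3.8}$$

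*Proof.* From (3.4) and (3.5) we have

$$\sum_sw_s(\Delta\nabla\Phi(r^{bs}),\Delta r^{bs})=\Delta d_b\,\Delta m_b+(\Delta G^b,\Delta v^b).$$

Also,

$$\Delta d_b\,\Delta m_b=(\Delta m_{b-1}-\Delta m_b)\Delta m_b\le\tfrac12(\Delta m_{b-1})^2-\tfrac12(\Delta m_b)^2.$$

We sum over $b$ and apply Lemma 1(d). □

All $B$ blocks can act at the same input. The choice of $\theta_s$ and $w_s$ ensures that their total activity is nevertheless small. Put

$$\pi_b=\sum\{w_s\mid m_b\ge\theta_s\nu_b\}.$$

**Lemma 3.** *Let $\underline m=\max\{\delta,-m_0\}$. If $\|v\|_\infty\le n\underline m$, then*

$$\sum_b\pi_b\le\Lambda:=4+180q\ln(2n).$$

*Proof.* Blocks with $\pi_b\le1/n$ contribute at most one in total. Consider a block with $\pi_b>1/n$.

The numbers $f_s=m_b-\theta_s\nu_b$ form an arithmetic progression whose difference has modulus $|\nu_b|/(2q)$. So $\{s\mid f_s\ge0\}$ is an interval containing $0$ or $2q$. It has at least two elements, because $\pi_b>1/n$.

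Remove from this interval an endpoint at which $f_s$ is smallest. The remaining indices have total weight at least $\pi_b/3$. For each of them $f_s\ge|\nu_b|/(2q)$, and therefore $|m_b|\le f_s+2|\nu_b|\le5qf_s$. From (3.4) and (3.6) we obtain

$$m_{b-1}\ge m_b+\chi_b|m_b|,\qquad\chi_b=\frac{\pi_b}{60q}.\tag{3.9}$$

We divide the blocks with $\pi_b>1/n$ into three groups.

1. At most two blocks have $|m_b|<\delta$.

2. Over the blocks with $m_b\ge\delta$, inequality (3.9) gives $\prod(1+\chi_b)\le1/\delta\le n$. Hence $\sum\chi_b\le2\ln n$.

3. A block with $m_b\le-\delta$ satisfies $\underline m\le|m_b|\le2\|v\|_\infty\le2n\underline m$, where the middle inequality follows from $\pi_b>0$. For consecutive members $b'<b$ of this group, (3.9) gives $|m_{b'}|\le(1-\chi_b)|m_b|$. Hence the sum of $\chi_b$ over all members but the first is at most $\ln(2n)$.

Adding these contributions proves the lemma. □

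## 4. A Family of Hard Economies

Put $\alpha=(\gamma+\ell)/2$ and $\eta=\sqrt{\ell-\gamma}$. Let $U$ be an $n\times k$ matrix whose columns $u_i$ are indexed by cells. For $z\in\mathbb R^n$ define

$$m_0(z)=1-\eta\|z\|,\qquad v(z)=\sqrt k\,U^Tz,\qquad F(z)=\sqrt k\,U\,G(m_0(z),v(z)).\tag{4.1}$$

The term $\eta\|z\|$ will make distant evaluation points uninformative.

The starting point $y_0=(x_0;\lambda_0)$ is the solution of a classical IO model:

$$c_0=ne,\qquad x_0=D^{-1}c_0,\qquad p_0=\big(n+(\alpha+1)\|x_0\|_1\big)e,\qquad\lambda_0=(D^T)^{-1}p_0.$$

By (2.1) we have $y_0\ge ne$. With $P=\alpha I+4\rho^2ee^T$, the operators of the economy are

$$p(x)=p_0+P(x-x_0)+F(x-x_0),\qquad c(\lambda)=c_0-\gamma(\lambda-\lambda_0).\tag{4.2}$$

Only the term $F$ depends on $U$.

Let $Q=P+\gamma^{-1}D^TD$ and $\tau=n^{-1}\operatorname{tr}Q^{-1}$. Then $\|Q^{-1}\|\le1/\gamma$, and (2.1) gives $\tau\ge n/\operatorname{tr}Q\ge1/C$.

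We call $U$ *regular* if two conditions hold:

1. $\sqrt k\,\|u_i\|_\infty\le\rho$ for all $i$.
2. All entries of $U^TU-I$ and of $U^TQ^{-1}U-\tau I$ have modulus at most $n^{-0.45}$.

For regular $U$ the absolute row sums of these two symmetric matrices are at most $n^{-0.05}$. In particular, $\|U\|\le2$, and all eigenvalues of $U^TQ^{-1}U$ are at least $\tau/2$.

Let the columns $u_i$ be independent, with the Gaussian distribution $\mu=\mathcal N(0,n^{-1}I)$. The first condition fails with probability at most $2nk\cdot n^{-8}$. In an eigenbasis of $Q$, each entry in the second condition is a sum of $n$ independent centered subexponential variables with parameter at most $C/n$. By Bernstein's inequality [17], it exceeds $n^{-0.45}$ in modulus with probability at most $2\exp(-n^{0.1}/C)$. Thus

$$\mathbb P(U\text{ is regular})\ge1-1/n.\tag{4.3}$$

**Lemma 4.** *If $U$ is regular, then $(p,c)\in\mathcal E(\gamma,\ell)$.*

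*Proof.* The conditions on $c$ are evident. We check the three conditions on $p$.

*Monotonicity.* By Lemma 2,

$$(\Delta F,\Delta z)=(\Delta G,\Delta v)\ge-\tfrac12\eta^2\|\Delta z\|^2.\tag{4.4}$$

Since $\alpha-\eta^2/2=\gamma$, we obtain (2.2).

*Non-negativity.* Let $x\ge0$ and $z=x-x_0$. By regularity and (3.7),

$$|F_j(z)|\le\rho\|G\|_1\le2\rho+4\rho^2\|z\|_1.$$

Also $\|z\|_1-(e,z)\le2\|x_0\|_1$. Therefore

$$p_j(x)\ge(p_0)_j-(\alpha+8\rho^2)\|x_0\|_1-2\rho>0.$$

*Lipschitz condition.* Fix $z\in\mathbb R^n$. We have $\|v(z)\|_\infty\le2\sqrt k\|z\|$. If $\|z\|\le2/\eta$, this is at most $n\delta$. If $\|z\|>2/\eta$, then $-m_0(z)\ge\eta\|z\|/2$, so it is at most $-nm_0(z)$. In both cases Lemma 3 applies at $z$.

If a pair $(b,s)$ is not counted in $\pi_b$, then all coordinates of $r^{bs}$ are negative. So $\nabla\Phi(r^{bs})$ vanishes near $z$.

Compare $z$ with a sufficiently close point $z'$, and put $\Sigma=\sum_{b,s}w_s\|\Delta\nabla\Phi(r^{bs})\|_1$. The nonzero terms of this sum have total weight at most $\Lambda$. Also $\|\Delta G\|_1\le2\Sigma$. The Cauchy-Schwarz inequality and (3.8) give

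$$\Sigma^2\le K\Lambda\Big(2\Sigma\|\Delta v\|_\infty+\tfrac12(\Delta m_0)^2\Big).$$

Hence $\Sigma\le2K\Lambda(\|\Delta v\|_\infty+|\Delta m_0|)$. Using $K\Lambda\le CW\ln^3n$ and (3.1), we obtain

$$|\Delta F_j|\le2\rho\Sigma\le C\rho\sqrt k\,W\ln^3n\,\|\Delta z\|\le\frac C{\sqrt{\ln n}}\|\Delta z\|.\tag{4.5}$$

This holds for every $z$ and all $z'$ close enough to $z$. By a covering argument on segments it holds for all pairs of points.

The rows of $P$ have norm at most $\alpha+4\rho^2\sqrt n=\alpha+o(1)$. Since $\alpha<\ell$, condition (2.3) follows. □

Next we show that the equilibrium is at a constant distance from $y_0$, and that no cell contributes much to this distance. Let $R$ be the $2n\times n$ matrix defined by

$$R\xi=(Q^{-1}\xi;\ -\gamma^{-1}DQ^{-1}\xi).$$

It does not depend on $U$. Since $Q-\gamma I-\gamma^{-1}D^TD$ is positive semidefinite, we have $\gamma\|R\xi\|^2\le(\xi,Q^{-1}\xi)$. Hence $\|R\|\le1/\gamma$.

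**Lemma 5.** *If $U$ is regular, then the NIOE of (4.2) satisfies $y^*>0$, $c(\lambda^*)>0$, and*

$$y^*-y_0=k^{-1/2}RUh\ \text{ for some $h$ with }\ \|h\|_\infty\le C,\qquad\|y^*-y_0\|\ge1/C.\tag{4.6}$$

*Proof.* With $z=x-x_0$, the equation $g(y)=0$ becomes

$$\lambda-\lambda_0=-\gamma^{-1}Dz,\qquad Qz+F(z)=0.$$

By (4.4) the continuous operator $Q+F$ is strongly monotone on $\mathbb R^n$, so it has a zero $z^*$. Let $y^*$ be the corresponding pair.

Take $v$, $G$ and $m_b$ at $z^*$, and put $h=-kG\ge0$. Then

$$z^*=k^{-1/2}Q^{-1}Uh,\qquad y^*-y_0=k^{-1/2}RUh,\qquad v=U^TQ^{-1}Uh.$$

Regularity gives $|v_i-\tau h_i|\le n^{-0.05}\|h\|_\infty$. If $h\neq0$, then $v_i<1$ at a largest coordinate of $h$, by (3.7). Hence $\|h\|_\infty\le2/\tau\le C$.

It follows that $\|y^*-y_0\|\le C$. Since $y_0\ge ne$ and $c_0=ne$, we get $y^*>0$ and $c(\lambda^*)>0$. By Theorem 1, $y^*$ is the NIOE.

For the last claim, choose a constant $\varepsilon_0\in(0,1/16]$, depending only on $\gamma$ and $\ell$, such that $\eta\varepsilon_0+4\varepsilon_0/\tau\le1/20$. Suppose that $\|z^*\|\le\varepsilon_0$. Then $\|v\|\le2\sqrt k\,\varepsilon_0$, and

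$$\|G\|_1\le\frac{\|h\|}{\sqrt k}\le\frac{2\|v\|}{\tau\sqrt k}\le\frac{4\varepsilon_0}\tau\le\frac1{20}.$$

So all levels satisfy $m_b\ge1-\eta\varepsilon_0-\|G\|_1-B\delta\ge1/2$.

Some cell has $v_i\le2\varepsilon_0$. For its block, (3.6) gives $\|G\|_1\ge d_b\ge\frac14(\frac12-4\varepsilon_0)\ge\frac1{16}$. This is a contradiction. Therefore $\|y^*-y_0\|\ge\|z^*\|>\varepsilon_0$. □

## 5. Information Gained from One Evaluation

The *threshold* of a cell $i=(b,j)$ at a given input is

$$\beta_i=\max_s\ \theta_s^{-1}\big(m_b-(1-W^{-1})a_jN(r^{bs})\big).$$

The cell is *idle* if $v_i>\beta_i$, and *busy* otherwise. By Lemma 1(a), a busy cell satisfies, for some $s$,

$$0\le(1-W^{-1})a_jN(r^{bs})\le m_b-\theta_sv_i\le a_jN(r^{bs}).\tag{5.1}$$

We shall also allow $v_i=+\infty$. This means that the corresponding terms are omitted from (3.2). Such a cell is idle and has $G_i=0$.

For a set $S$ of cells, let $F^S(z)$ and $\beta_i^S(z)$ be computed with $v_i=+\infty$ for all $i\notin S$. These functions depend only on the columns $u_i$ with $i\in S$.

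**Lemma 6.** *All cells outside $S$ are idle at $z$ if and only if $v_i(z)>\beta^S_i(z)$ for all $i\notin S$. In that case $\beta_i(z)=\beta^S_i(z)$ for all cells $i$, and $F=F^S$ near $z$.*

*Proof.* Take any input, and replace the values of some idle cells by other values above their thresholds. By Lemma 1(c) and induction on $b$, the old levels still solve (3.4), with the same $N(r^{bs})$ and $\nabla\Phi(r^{bs})$. So the thresholds and the output do not change.

Applying this to the passage from $v(z)$ to the truncated input, and to the reverse passage, gives the equivalence and the equality of thresholds. The strict inequalities persist near $z$ by continuity, which gives the last claim. □

Two facts limit the number of new busy cells. The first concerns different blocks.

**Lemma 7.** *At any input, at most $C\ln n$ blocks contain a busy cell with $|v_i|\le\delta$.*

*Proof.* By (5.1) such a block has $m_b\ge-2\delta$. At most six of these blocks have $m_b<4\delta$.

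For each of the others, $m_b-\theta_s\nu_b\ge m_b/2$ for all $s$. Then (3.6) gives $m_{b-1}\ge\frac98m_b$. Since $m_0\le1$ and $\delta\ge1/n$, this can happen at most $C\ln n$ times. □

The second fact concerns a single block. It does not depend on the scale of the random variables, so it applies to probes of any size.

**Lemma 8.** *Let $\zeta_j$, $j\in J\subset\{1,\dots,W\}$, be independent random variables with densities at most $2f$, where $f$ is a probability density. Let $\kappa\ge3$ be an integer. With probability at least $1-W^216^\kappa/\kappa!$, for all $a\in\mathbb R$ and all $\sigma\ge0$ at most $\kappa+1$ indices satisfy*

$$a-\sigma j\le\zeta_j\le a-\sigma j+2\sigma.\tag{5.2}$$

*Proof.* Suppose that $\kappa+2$ indices satisfy (5.2). Let $j_1$ and $j_2$ be the smallest and the largest of them, so that $j_2-j_1\ge4$. Let $L$ be the affine function with $L(j_1)=\zeta_{j_1}$ and $L(j_2)=\zeta_{j_2}$, and let $-\sigma'$ be its slope. Then $|\sigma'-\sigma|\le\sigma/2$, and so $\sigma\le2\sigma'$.

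Between $j_1$ and $j_2$ the graph of $L$ stays in the strip (5.2). Hence the other $\kappa$ indices satisfy

$$|\zeta_j-L(j)|\le4|\sigma'|.\tag{5.3}$$

Now fix $j_1,j_2$ and condition on $\zeta_{j_1},\zeta_{j_2}$. The intervals in (5.3) have length $8|\sigma'|$, and their centers are spaced by $|\sigma'|$. They cover almost every point at most eight times. So the events (5.3) for $j\ne j_1,j_2$ are independent, and their probabilities sum to at most $16$.

The probability that $\kappa$ of them occur is therefore at most $16^\kappa/\kappa!$. It remains to sum over $j_1,j_2$. □

To apply Lemma 8 we must control the distribution of the unknown columns after adaptive evaluations. For the rest of this section $U$ is Gaussian, as in Section 4, and the seed of the method is fixed. Put $z_t=x_t-x_0$ and

$$X_i^t=\{u\in\mathbb R^n\mid\sqrt k\,(u,z_{t'})>\beta_i(z_{t'})\ \text{ for }1\le t'\le t\}.$$

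We define sets $S_0\subset S_1\subset\dots\subset S_T$ of *open* cells. The other cells are *closed*. These sets are used only in the analysis.

The set $S_0$ consists of the cells that are busy at $z=0$. It is not random, and $|S_0|\le CW\ln n$ by Lemma 7.

At step $t$ a closed cell $i$ is opened in one of two ways:

- it is *found* if it is busy at $z_t$;
- it is *released* if it is idle at $z_t$ and $\mu(X_i^t)<1/2$.

The history $\mathcal H_t$ consists of the sets $S_0,\dots,S_t$ and the columns $u_i$ with $i\in S_t$.

**Lemma 9.** *(a) The history $\mathcal H_t$ determines the first $t$ answers. Given $\mathcal H_t$, the columns of the closed cells are independent, and each has density at most $2$ with respect to $\mu$.*

*(b) The expected number of released cells does not exceed the expected number of found cells.*

*Proof.* (a) Fix sets $S_0\subset\dots\subset S_t=S$. Consider the auxiliary run in which the method and the opening rule use $F^S$ and $\beta^S$, and the cells outside $S$ are always idle. It depends only on the columns in $S$. Denote its polyhedra by $\tilde X_i^{t'}$.

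By Lemma 6 and induction on the steps, the true run produces the given sets if and only if the auxiliary run produces them and

$$u_i\in\tilde X_i^t\quad\text{for all }i\notin S.$$

In that case the two runs coincide through step $t$.

Once the columns in $S$ are fixed, this is a product condition on the other columns. By Fubini's theorem these columns are conditionally independent, with distributions $\mu(\,\cdot\mid X_i^t)$. Finally, $\mu(X_i^t)\ge1/2$ for every closed cell.

(b) Fix a cell $i\notin S_0$ and all columns other than $u_i$. Consider the auxiliary run with only the cell $i$ omitted. Its polyhedra $\tilde X_i^t$ do not depend on $u_i$.

By Lemma 6, the true run coincides with this run through step $t$ whenever $u_i\in\tilde X_i^t$. At the first step with $u_i\notin\tilde X_i^t$, the cell $i$ is busy in the true run.

If $\mu(\tilde X_i^t)\ge1/2$ for all $t\le T$, the cell is never released. Otherwise let $t$ be the first step with $\mu(\tilde X_i^t)<1/2$. The cell is released if $u_i\in\tilde X_i^t$, and it is found if $u_i\notin\tilde X_i^t$.

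In both cases the probability of being released is at most the probability of being found. We integrate over the other columns and sum over $i$. □

**Lemma 10.** *We have $\mathbb E|S_T|\le CW\ln n+CT\ln^3n$.*

*Proof.* By Lemma 9(b) it suffices to show that the expected number of cells found at step $t$ is at most $C\ln^3n$. Condition on $\mathcal H_{t-1}$, which determines $z=z_t$. If $z=0$, no cell is found, so let $z\ne0$.

By Lemma 9(a) the values $v_i=\sqrt k\,(u_i,z)$ of the closed cells are independent. Their densities are at most twice the density of $\mathcal N(0,k\|z\|^2/n)$.

Take $\kappa=\lceil\ln n\rceil$. With probability at least $1-4kn^{-8}-BW^216^\kappa/\kappa!\ge1-1/n$, both of the following hold:

1. $|v_i|\le\rho\|z\|$ for all closed cells.
2. The conclusion of Lemma 8 holds for the closed cells of every block.

The complementary event contributes at most $k/n\le1$ to the expectation.

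Suppose that both statements hold, and let a closed cell $i=(b,j)$ be busy. By (5.1),

$$1-\eta\|z\|\ge m_b\ge-2\rho\|z\|.$$

So $\|z\|\le2/\eta$, and then $|v_i|\le2\rho/\eta\le\delta$ by (3.1). By Lemma 7, the found cells lie in at most $C\ln n$ blocks.

Now fix $b$ and $s$. Since $a_j=1+j/W\le2$, inequality (5.1) implies (5.2) for $\zeta_j=v_{(b,j)}$, with

$$a=\frac{m_b-N(r^{bs})}{\theta_s},\qquad\sigma=\frac{N(r^{bs})}{W\theta_s}.$$

So each block contains at most $(2q+1)(\kappa+1)\le C\ln^2n$ found cells. □

## 6. Complexity of Finding NIOE

We can now prove the main result.

**Theorem 2.** *Let $0<\gamma<\ell$. There are constants $n_0$ and $C_0$, depending only on $\gamma$ and $\ell$, with the following property.*

*Let $n\ge n_0$, let $A$ be as in Section 2, and let $y_0$ and $c$ be as in Section 4. For every randomized method with*

$$T\le n^{2/5}\ln^{-6}n$$

*local evaluations there is a cost operator $p$ such that:*

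*(1) $(p,c)\in\mathcal E(\gamma,\ell)$, and the NIOE satisfies $y^*>0$, $c(\lambda^*)>0$ and $y^*\ne y_0$;*

*(2) with probability at least $1-C_0/\sqrt{\ln n}$, the result $y$ of the method satisfies*

$$\|y-y^*\|\ge\Big(1-\frac{C_0}{\sqrt{\ln n}}\Big)\|y_0-y^*\|.\tag{6.1}$$

*Proof.* Fix the seed, and run the method on (4.2) with Gaussian $U$. Lemma 10 and (3.1) give $\mathbb E|S_T|\le Ck/\ln n$. By Markov's inequality,

$$|S_T|\le k/\sqrt{\ln n}\tag{6.2}$$

with probability at least $1-C/\sqrt{\ln n}$.

The vector $\xi=R^T(y-y_0)$ is determined by $\mathcal H_T$. By Lemma 9(a), with probability at least $1-4kn^{-8}$,

$$\sqrt k\,|(u_i,\xi)|\le\rho\|\xi\|\quad\text{for all }i\notin S_T.\tag{6.3}$$

Suppose that $U$ is regular and that (6.2) and (6.3) hold. By Lemma 5,

$$|(y-y_0,y^*-y_0)|=k^{-1/2}\Big|\sum_ih_i(u_i,\xi)\Big|\le Ck^{-1/2}\sum_i|(u_i,\xi)|.$$

In the last sum the open cells contribute at most $\sqrt{|S_T|}\,\|U^T\xi\|\le2\sqrt{|S_T|}\,\|\xi\|$. The closed cells contribute at most $\sqrt k\,\rho\|\xi\|$.

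Since $\|\xi\|\le\|y-y_0\|/\gamma$ and $\|y^*-y_0\|\ge1/C$, we obtain

$$|(y-y_0,y^*-y_0)|\le\epsilon\,\|y-y_0\|\,\|y^*-y_0\|,\qquad\epsilon=C\ln^{-1/4}n.$$

Therefore

$$\|y-y^*\|^2\ge\|y-y_0\|^2-2\epsilon\|y-y_0\|\|y^*-y_0\|+\|y^*-y_0\|^2\ge(1-\epsilon^2)\|y^*-y_0\|^2.$$

This gives (6.1).

Together with (4.3), we have shown that for every seed the event "$U$ is regular and (6.1) holds" has probability at least $1-C_0/\sqrt{\ln n}$. Averaging over the seed and changing the order of integration, we find one regular $U$ for which statement (2) holds. Statement (1) follows from Lemmas 4 and 5. □

For comparison we turn to affine data. The exponent $1/3$ below is the one suggested by [5] and [9]. We include a short proof so that the comparison is made within the same class.

**Theorem 3.** *Fix $0<\gamma<\ell$, and let $0<\varepsilon<1$. Let $(p,c)\in\mathcal E(\gamma,\ell)$ be affine, with $y^*>0$, and let $y_0>0$. A deterministic method finds $y$ with $\|y-y^*\|\le\varepsilon\|y_0-y^*\|$ from $O(n^{1/3}\ln^{2/3}(n/\varepsilon))$ values of $p$ and $c$.*

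*Proof.* Since $y^*>0$, we have $g(y^*)=0$, and so $g(y)=M(y^*-y)$ for a matrix $M$. By (2.1)-(2.3),

$$(Mw,w)\ge\gamma\|w\|^2\ \text{ for all }w,\qquad\|M\|_F\le\phi:=\sqrt{2n(\ell^2+2)}.$$

Once $g(y_0)$ is known, a product $Mw$ costs one evaluation at a point near $y_0$.

We use GMRES [16]. Let $f_1,\dots,f_d$ be the orthonormal Arnoldi basis of the full Krylov space generated by $M$ and $g(y_0)$. The iterate $y_m$ minimizes the residual $\|M(y^*-y)\|$ over $y_0+\operatorname{span}\{f_1,\dots,f_m\}$ and needs $m$ products.

The Krylov space is invariant under the invertible matrix $M$. Hence $y^*-y_0=\sum_j\zeta_jf_j$, and $y_d=y^*$.

Put $E_j=\sum_{i\ge j}\zeta_i^2$ and $\omega_j=(Mf_j,f_{j+1})>0$. Then $\sum_j\omega_j^2\le\phi^2$.

For $1\le j<d$ the vector $w=\sum_{i>j}\zeta_if_i$ is orthogonal to $g(y_0)$ and to $Mf_1,\dots,Mf_{j-1}$. So

$$0=(g(y_0),w)=(Mw,w)+\omega_j\zeta_j\zeta_{j+1}.$$

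It follows that $\gamma E_{j+2}\le\gamma E_{j+1}\le\frac12\omega_j(E_j-E_{j+2})$, that is,

$$E_{j+2}\le(1+2\gamma/\omega_j)^{-1}E_j.$$

Let $2t\le d$. At least half of the $t$ numbers $\omega_1,\omega_3,\dots,\omega_{2t-1}$ are at most $\phi\sqrt{2/t}$. Since $\gamma\sqrt{2t}\le\phi$, we obtain

$$E_{2t+1}\le\Big(1+\frac{\gamma\sqrt{2t}}\phi\Big)^{-t/2}E_1\le\exp\Big(-\frac{\gamma t^{3/2}}{3\phi}\Big)E_1.$$

By the minimal residual property,

$$\gamma\|y_{2t}-y^*\|\le\|M(y^*-y_{2t})\|\le\phi\sqrt{E_{2t+1}}.$$

Since $E_1=\|y_0-y^*\|^2$, it suffices to take $t^{3/2}\ge6(\phi/\gamma)\ln(\phi/(\gamma\varepsilon))$, or to stop at step $d$ if that comes first. □

## 7. Appendix

Here we prove Lemma 1, including the estimate of the Lipschitz constant of $\nabla\Phi$.

The function $N$ is the gauge of the convex set $\{r\mid\sum_j\psi(r_j/a_j)\le1\}$, which contains a neighborhood of the origin. So $N$ and $\Phi$ are convex.

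We have $\psi(\xi)=0$ for $\xi\le1-W^{-1}$, and $\psi(\xi)>1$ for $\xi>1$. Hence

$$\max_j[r_j/a_j]_+\le N(r)\le2\max_j[r_j/a_j]_+.\tag{7.1}$$

Let $N=N(r)>0$. The sum in (3.2) is strictly decreasing in $t$ wherever it is positive. So $N$ is the unique positive number such that

$$\sum_j\psi(\xi_j)=1,\qquad\xi_j=\frac{r_j}{a_jN}.\tag{7.2}$$

Only indices with $1-W^{-1}<\xi_j\le1$ contribute to this sum and to its derivatives. For them $\xi_j\ge1/2$.

Since $q\ge3$, the implicit function theorem shows that $N$ is twice continuously differentiable on $\{N>0\}$, and

$$\partial_jN=\frac{\psi'(\xi_j)}{a_jZ},\qquad Z=\sum_j\xi_j\psi'(\xi_j),\qquad\frac12\le\|\nabla N\|_1\le2.\tag{7.3}$$

On $\{N=0\}$ the function $\Phi$ is differentiable with zero gradient, by (7.1). Elsewhere $\nabla\Phi=N\nabla N$. So $\nabla\Phi$ is continuous.

Statements (a) and (b) follow from (7.1) and (7.3).

For (c), if $N(r)>0$, the changed coordinates contribute nothing to (7.2) and (7.3), either before or after the change. If $N(r)=0$, the new vector is still non-positive. The same argument applies when terms are omitted from (3.2) or restored, as in Section 5.

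For (d), let $N(r)>0$ and $\|h\|_\infty\le1$, and let dots denote derivatives along $h$. We have

$$N\dot\xi_j=h_j/a_j-\xi_j\dot N,\qquad N\ddot\xi_j=-2\dot\xi_j\dot N-\xi_j\ddot N.$$

Differentiating (7.2) once gives $\sum_j\psi'(\xi_j)\dot\xi_j=0$. Differentiating it again gives

$$N\ddot N=Z^{-1}\sum_j\psi''(\xi_j)\big(h_j/a_j-\xi_j\dot N\big)^2\le9Z^{-1}\sum_j\psi''(\xi_j).$$

Put $\sigma_j=[1+W(\xi_j-1)]_+$, so that $\sum_j\sigma_j^q=1$. Then

$$Z\ge\tfrac12qW\sum_j\sigma_j^{q-1}\ge\tfrac12qW.$$

By Hölder's inequality,

$$\sum_j\psi''(\xi_j)\le q^2W^2\sum_j\sigma_j^{q-2}\le q^2W^2\,W^{2/q}\le4q^2W^2.$$

Therefore $\ddot\Phi=\dot N^2+N\ddot N\le4+72qW\le K$.

The Hessian of $\Phi$ is positive semidefinite, so its norm from $\ell_\infty$ to $\ell_1$ is at most $K$ on $\{N>0\}$. A segment meets the convex set $\{N=0\}$ in at most one subsegment, on which $\nabla\Phi=0$. Hence

$$\|\nabla\Phi(r)-\nabla\Phi(r')\|_1\le K\|r-r'\|_\infty\quad\text{for all }r,r'.$$

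If a convex function on the whole space has a $K$-Lipschitz gradient with respect to some norm, then $(\Delta\nabla\Phi,\Delta r)\ge K^{-1}\|\Delta\nabla\Phi\|_*^2$, where $\|\cdot\|_*$ is the dual norm [13, Theorem 2.1.5]. This is (d). □

## 8. Concluding Remarks

For fixed $\gamma<\ell$ and fixed relative accuracy, affine NIOE with a positive solution can be found in $n^{1/3+o(1)}$ evaluations. Nonlinear NIOE requires at least $n^{2/5-o(1)}$ evaluations in the worst case, with or without randomization.

If each evaluation is charged $n^2$ operations, which is the cost allowed in [15], these exponents become $7/3$ and $12/5$. The exponent of EPG is $5/2$.

The difficulty comes from the cost operator alone. The matrix $A$ is arbitrary within our class, the consumption is affine and known, and linear algebra is free. By (4.5), even the nonlinear part of the cost has componentwise Lipschitz constants that tend to zero.

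Theorem 2 is asymptotic and counts evaluations of the whole operator. It does not bound the arithmetic cost when the operator is given by an explicit formula, or when single components can be evaluated at a lower price.

We leave two questions open.

First, we have not closed the gap between the exponents $2/5$ and $1/2$ for randomized methods. In particular, we do not know whether a randomized method can improve on EPG by a power of $n$ on the whole class $\mathcal E(\gamma,\ell)$.

Second, Theorem 2 concerns the first constant reduction of the error. The dependence of the randomized complexity on $\varepsilon$ and on $\ell/\gamma$ remains to be found.
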